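# On the Optimal Robustness of Online Temporal-Difference Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Robust losses were brought into temporal-difference (TD) learning so that a few poorly approximated states would not distort the value estimates at all other states. TDRC($\lambda$)-Huber, however, keeps the ordinary TD fixed point, whose mean absolute value error can exceed the best representable error by an arbitrary factor. We determine, up to a logarithm, the smallest factor that an online algorithm can guarantee. With $d$ features and effective horizon $H$, it is $H\sqrt d$. We introduce TD with Diffused Corrections (TDDC), which uses $O(d)$ memory and $O(d)$ computation per observation. For arbitrary features, it converges almost surely, and at the $n^{-1/2}$ rate, to a solution whose absolute value error and absolute Bellman error are both within a factor $10H\sqrt d$ of optimal. With multistep returns, it applies to off-policy data without any condition on the mean TD matrix. Conversely, no stochastic approximation recursion with $N$ weights can guarantee a factor of smaller order than $H\sqrt d/\log N$ at its equilibria, however nonlinear its update. A bound of the same form holds for every finite-memory algorithm with an $n^{-1/2}$ rate, even with unlimited computation.

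## 1. Introduction

A convergence theorem for value estimation is useful to the extent that its limit is accurate. For on-policy linear TD learning, the limit is nearly optimal in mean squared error, up to a factor that depends only on the horizon (Tsitsiklis and Van Roy, 1997). Gradient TD methods (Sutton et al., 2009) and TD with Regularized Corrections (TDRC; Ghiassian et al., 2020) solve the same fixed-point equation from off-policy data.

Squared errors let a small set of outlying states determine the solution. Patterson et al. (2023) therefore proposed absolute and Huber Bellman errors, and showed that their minimizers can be much more accurate. These objectives apply a nonlinear loss to a conditional expectation, so their gradients cannot be sampled from a single transition. Practical algorithms instead clip a learned correction term. Jin et al. (2026) combined this clipping with regularization and eligibility traces. They proved that the resulting algorithm, TDRC($\lambda$)-Huber, converges when the mean TD matrix is positive stable and a small-gain condition holds. Its limit is the TD($\lambda$) fixed point.

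Clipping of this kind changes the path of the iterates, but their limit remains as sensitive to outlying states as that of TD. Section 6 gives a one-feature problem on which the mean absolute error of this limit is arbitrarily many times the optimal error. We call the worst-case value of this ratio the *robustness factor* of an algorithm. Two questions are left open. Can an algorithm with the per-step cost of TD have a robustness factor that is bounded over all features? And how small can the factor of any online algorithm be?

We answer both questions. Our contributions are the following.

1. **A robust algorithm with linear cost.** TDDC stores $6d+O(1)$ numbers. It converges almost surely and at the $n^{-1/2}$ rate, without projection. Its robustness factor is at most $10H\sqrt d$, whatever the conditioning or leverage of the features (Theorem 1).

2. **Off-policy convergence without a condition on the TD matrix.** With multistep returns, TDDC converges on a single off-policy trajectory and has factor at most $20\sqrt d$ (Corollary 2).

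3. **A lower bound for stochastic approximation.** Every recursion with $N$ reward-dependent weights has an equilibrium with factor $\Omega(H\sqrt d/\log N)$ on some on-policy problem (Theorem 6). This covers arbitrary clipping, regularization and nonlinear secondary networks. Removing the factor $\sqrt d$ requires $\exp(\Omega(\sqrt d))$ weights.

4. **A lower bound for all finite-memory algorithms.** The same bound holds for any algorithm with an $n^{-1/2}$ rate, with $N$ replaced by a polynomial in its memory size and rate constant (Theorem 7). No computational assumption is used.

Optimal approximation factors were previously obtained in Hilbert norms by Mou et al. (2020), and in weighted $L_2$ and maximum norms by Amortila et al. (2023). Those results do not restrict memory. A factor $\sqrt d$ also appears in the maximum norm, where it reflects a shortage of samples (Du et al., 2020; Lattimore et al., 2020). For the absolute error, polynomially many *stored* samples give a factor $O(H)$, so here $\sqrt d$ is the cost of learning online. In regression, linear estimators with factor $O(\sqrt d)$ exist by the theorems of Kadec and Snobar (1971) and Lewis (1978). The usual constructions, through Lewis weights (Cohen and Peng, 2015) or the related bounded-influence weights (Krasker and Welsch, 1982), maintain a $d\times d$ matrix. They also reweight the states, which removes the stationarity on which bootstrapping relies.

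TDDC avoids both difficulties. Its secondary weights are kept in motion by injected noise, as in stochastic gradient Langevin dynamics (Welling and Teh, 2011), so that their *distribution* takes the place of the matrix. An error-feedback recursion, in the spirit of Blackwell (1956) and Welling (2009), then compensates for bootstrapping. The lower bounds combine an averaged Riesz product, a device due to Méla (1982), with a chain that multiplies the resulting error by the horizon. The information estimate behind Theorem 7 follows ideas of Shamir (2014) and Barnes et al. (2020).

Section 2 describes the setting, and Section 3 presents TDDC. Section 4 gives its convergence analysis, and Section 5 gives the lower bounds. Section 6 discusses the roles of noise and memory and works through an example. Section 7 concludes. Proofs are collected in the appendices.

## 2. Preliminaries

We first fix the evaluation problem and the observation model, and then define the errors to be controlled.

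### 2.1 Policy Evaluation with Linear Features

Consider a finite Markov decision process with discount factor $\gamma\in[0,1)$ and rewards of finite variance. The target policy has transition matrix $P$ and value function $v_\pi$. The behavior policy covers the target policy and induces an irreducible chain with invariant distribution $\xi$. We write $\rho_t$ for the importance-sampling ratios and $\xi_{\min}=\min_s\xi_s$.

Values are approximated by $v_\theta=\Phi\theta$, where $\Phi$ has rows $\phi(s)^\top\in\mathbb R^d$. Algorithms observe states only through their features. For functions on the state space, let
$$
\langle f,g\rangle=\sum_s\xi_sf(s)g(s),\qquad \|f\|_1=\sum_s\xi_s|f(s)|,\qquad \|f\|_2^2=\langle f,f\rangle .
$$
Euclidean and Frobenius norms are denoted by $|\cdot|$, and the operator norm by $\|\cdot\|_{\rm op}$.

### 2.2 Bellman Equations and Observations

To treat one-step and multistep methods together, we work with a generalized Bellman equation $v_\pi=r+Qv_\pi$ (Yu et al., 2018). An *observation* is a triple $(\phi_t,G_t,\psi_t)$ with $\phi_t=\phi(S_t)$. Its TD error is $\delta_t(\theta)=G_t-\psi_t^\top\theta$.

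**Assumption 1.** There are known constants $\kappa,H,\sigma\ge1$ such that the following hold.

(i) $|\phi(s)|\le1$ for all $s$, and $\|\Phi\theta\|_1\ge|\theta|/\kappa$ for all $\theta$.

(ii) $\|Qf\|_1\le(1-1/H)\|f\|_1$ for all $f$.

(iii) The observations are i.i.d., with $S_t\sim\xi$, $\mathbb E G_t^2\le\sigma^2$, $\mathbb E|\psi_t|^2\le\sigma^2$ and
$$
\mathbb E[\delta_t(\theta)\mid S_t=s]=(r+Qv_\theta-v_\theta)(s).
$$

After scaling, part (i) only says that $\Phi$ has full column rank. The constant $\kappa$ will affect the speed of learning but not the robustness factor.

The main example is the $m$-step return. With $\rho_{0:j}=\rho_0\cdots\rho_j$, it is given by
$$
G=\sum_{j<m}\gamma^j\rho_{0:j}R_{j+1},\qquad \psi=\phi(S_0)-\gamma^m\rho_{0:m-1}\phi(S_m),\qquad Q=(\gamma P)^m .
$$
On-policy, part (ii) holds with $H=1/(1-\gamma^m)$. In particular, one-step transitions give $H=1/(1-\gamma)$. Off-policy, $\|Qf\|_1\le\gamma^m\|f\|_1/\xi_{\min}$, so $H=2$ is valid once $\gamma^m\le\xi_{\min}/2$. On-policy $\lambda$-returns give $H=(1-\gamma\lambda)/(1-\gamma)$.

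### 2.3 Absolute Errors

Following Patterson et al. (2023), we consider the mean absolute value error and the mean absolute Bellman error,
$$
\mathcal E(\theta)=\|v_\theta-v_\pi\|_1,\qquad \mathcal B(\theta)=\|r+Qv_\theta-v_\theta\|_1 .
$$
Their minima over $\theta$ are $\mathcal E^*$ and $\mathcal B^*$. Since the Bellman residual equals $(I-Q)(v_\pi-v_\theta)$, we have $\mathcal B\le2\mathcal E$. A solution $\hat v$ has factor $K$ if $\|\hat v-v_\pi\|_1\le K\mathcal E^*$.

## 3. TD with Diffused Corrections

For $y\in\mathbb R^4$, define a smooth Huber loss and its gradient,
$$
\ell(y)=\sqrt{1+|y|^2},\qquad c(y)=y/\ell(y).
$$
The map $c$ is a smooth clipping function: it is $1$-Lipschitz and $|c|\le1$. Its first coordinate is denoted by $c_1$.

TDDC has a regularization parameter $\beta$, a secondary stepsize $\eta$, a round length $T$ and primary stepsizes $\alpha_k$. It starts from $\theta_0=0$. Round $k$ uses $2T$ new observations and has three steps.

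**Diffusion.** Set $X_0=0\in\mathbb R^{d\times4}$. For the first $T$ observations, indexed by $t=0,\dots,T-1$, let
$$
X_{t+1}=X_t-\eta\left[\phi_t\,c(X_t^\top\phi_t)^\top+\beta X_t\right]+\sqrt{2\eta}\,W_t, \tag{1}
$$
where $W_t$ has independent standard Gaussian entries. Put $X=X_T$, and let $x$ be its first column.

**Correction.** Set $w_0=0\in\mathbb R^d$. For the next $T$ observations, again indexed by $t=0,\dots,T-1$, let
$$
h_t=H\operatorname{sign}(\phi_t^\top w_t),\qquad w_{t+1}=w_t+c_1(X^\top\phi_t)\,\phi_t-h_t\psi_t. \tag{2}
$$

**Primary update.** Using the observations of the correction step, let
$$
\theta_{k+1}=\theta_k+\alpha_k\left[\frac1T\sum_{t<T}h_t\,\delta_t(\theta_k)\right]x. \tag{3}
$$

The bracket in (3) is accumulated as a scalar. The algorithm therefore stores $6d+O(1)$ numbers and performs $O(d)$ operations per observation.

Every TD error enters (3) with a weight of magnitude at most $H$, however large the leverage of its state. The recursion (2) makes the average of $h_t\psi_t$ track
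$$
a(X)=\sum_s\xi_s\,c_1(X^\top\phi(s))\,\phi(s),
$$
which does not involve bootstrapping. The recursion (1) approximately samples from the distribution $\mu$ with density proportional to $e^{-U}$, where
$$
U(X)=\sum_s\xi_s\,\ell(X^\top\phi(s))+\frac\beta2|X|^2 .
$$
Under $\mu$, the mean of $x\,a(X)^\top$ is nearly the identity. The mean dynamics of (3) are consequently stable.

## 4. Convergence Analysis of TDDC

We state the main results first, followed by the three lemmas on which they rest.

### 4.1 Main Convergence Results

Let $\epsilon_0=1/(80\kappa^2\sqrt d)$ and $V=4d\kappa H\sigma$, and choose
$$
\begin{gathered}
\beta=\frac1{160d\kappa^3},\qquad \eta=\frac{\beta^2\epsilon_0^2}{258d},\qquad \alpha_k=\frac2{k+8V^2},\\
T=\left\lceil\max\left\{\frac1{\eta\beta}\log\frac{8d}{\beta\epsilon_0^2},\ 2700\,d\kappa^4H^2\sigma^2\right\}\right\rceil .
\end{gathered}\tag{4}
$$
Both $T$ and $V$ are polynomially bounded in $d,\kappa,H,\sigma$. We have not tried to optimize them.

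**Theorem 1 (Convergence and robustness of TDDC).** *Under Assumption 1 and the choices (4), the iterates $\theta_k$ converge almost surely to a deterministic vector $\theta_\infty$. This limit satisfies*
$$
\|v_{\theta_\infty}-v_\theta\|_1\le4.5\,H\sqrt d\;\mathcal B(\theta)\qquad\text{for every }\theta\in\mathbb R^d. \tag{5}
$$
*In particular,*
$$
\mathcal E(\theta_\infty)\le10H\sqrt d\;\mathcal E^*,\qquad \mathcal B(\theta_\infty)\le10H\sqrt d\;\mathcal B^* .
$$
*Moreover, the iterate $\hat\theta_n$ available after $n$ observations satisfies*
$$
\mathbb E\|v_{\hat\theta_n}-v_{\theta_\infty}\|_1\le12V^2\sqrt{T/n}.
$$

Independent observations are not needed for almost sure convergence.

**Corollary 2 (A single off-policy trajectory).** *Suppose that the behavior chain is aperiodic and that Assumption 1(i) holds. Choose $m$ with $\gamma^m\le\xi_{\min}/2$. Run TDDC with $H=2$ on $m$-step observations cut from one trajectory, skipping $\lceil\log^2(t+2)\rceil$ transitions before the $t$-th observation. Then $\theta_k\to\theta_\infty$ almost surely, and $\mathcal E(\theta_\infty)\le20\sqrt d\,\mathcal E^*$.*

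Neither result assumes that the mean TD matrix is positive stable or nonsingular. The proofs are in Appendix A.4.

### 4.2 Properties of the Secondary Weights

Define
$$
\mathcal Z=\Big\{\sum_s\xi_sh(s)\phi(s):\ \max_s|h(s)|\le1\Big\}.
$$
This convex set has support function $\max_{y\in\mathcal Z}y^\top\theta=\|\Phi\theta\|_1$. By Assumption 1(i), it lies in the unit ball and contains the ball of radius $1/\kappa$.

**Lemma 3 (The stationary distribution).** *Let $X^*\sim\mu$, and let $x^*$ be its first column. For every $\beta>0$,*

(i) $\mathbb E[x^*a(X^*)^\top]=I-\beta\,\mathbb E[x^*x^{*\top}]$;

(ii) $\mathbb E(y^\top x^*)^2\le10d$ *for every* $y\in\mathcal Z$.

Part (ii) is the source of the factor $\sqrt d$. For small $\beta$, the norm $\|\Phi x^*\|_1=\max_{y\in\mathcal Z}y^\top x^*$ is of order $d$. The lemma shows that each individual functional $y\in\mathcal Z$ sees only $O(\sqrt d)$, for every feature matrix.

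**Lemma 4 (Accuracy of the diffusion step).** *Under (4), the output $X$ of (1) can be coupled with $X^*\sim\mu$ so that $\mathbb E|X-X^*|^2\le\epsilon_0^2$.*

**Lemma 5 (Accuracy of the correction step).** *The recursion (2) satisfies $\mathbb E[\,|w_T|^2\mid X]\le4H^2\sigma^2T$.*

These lemmas are proved in Appendices A.1–A.3.

## 5. Lower Bounds for Online Algorithms

This section shows that the factor in Theorem 1 is optimal up to a logarithm, even on-policy.

### 5.1 Main Results

We consider two data models. In the *transition model*, the algorithm receives independent one-step observations, and we set $H_*=1/(1-\gamma)$. In the *trajectory model*, it receives the pairs $(\phi(S_t),R_{t+1})$ along a stationary trajectory, and we set $H_*=1$. For each model and each $(d,\gamma)$, Section 5.2 defines a family $\mathcal M$ of on-policy problems. Its members differ only in the distribution of their rewards, which take values in $\{-1,1\}$. They satisfy Assumption 1(i) with $\kappa=\sqrt{2d}$.

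A *recursion with $N$ weights* has the form
$$
\vartheta_{k+1}=\Pi\Big[\vartheta_k+\alpha_k\sum_{j=1}^JF_j(\vartheta_k,Z_k,R_{k,j})\Big],\qquad\vartheta_k\in\mathbb R^N. \tag{6}
$$
Here $R_{k,1},\dots,R_{k,J}$ are the rewards used in update $k$, and $\Pi$ is an optional projection onto a closed convex set. The process $Z_k$ is stationary and is determined by the observed features and by independent randomness. Its dimension is unrestricted. The maps $F_j$ are arbitrary, provided that the mean field $\bar F(\vartheta)=\sum_j\mathbb EF_j(\vartheta,Z_k,R_{k,j})$ exists. The value estimate is an arbitrary function of $\vartheta$.

TDRC($\lambda$)-Huber has this form with $N=2d$, where $Z_k$ contains the features and eligibility traces. TDDC has this form with $N=d$, because (1) and (2) never use rewards.

**Theorem 6 (Lower bound for stochastic approximation).** *Consider a recursion with $N\ge1$ weights. Suppose that, on every problem in $\mathcal M$, its projected mean ODE has an equilibrium and every equilibrium has factor $K$. Then*
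$$
K\ge\frac{H_*\sqrt d}{9\lceil\log_4(N+1)\rceil}-1 .
$$

In particular, the bound applies to every recursion (6) whose mean ODE has a unique globally asymptotically stable equilibrium.

The next result removes all restrictions on the form of the update. An *$M$-bit algorithm* reads each observation once and retains one of $2^M$ memory states between observations. Its transitions and its output may be randomized, time-dependent and arbitrarily expensive to compute. Restarts, target networks and replay buffers that fit in memory are all permitted.

**Theorem 7 (Lower bound for finite memory).** *Let $M\ge1$ be an integer and let $C\ge1$. Put*
$$
q=\lceil\log_2(768\,C^2M)\rceil,\qquad n_0=64H_*^2\,(M2^d)^3\,(3qC2^d)^4 .
$$
*Suppose that, for some $n\ge n_0$, an $M$-bit algorithm reads $n$ observations and returns $\hat v$ such that*
$$
\mathbb P\left(\|\hat v-v_\pi\|_1\le K\mathcal E^*+C/\sqrt n\right)\ge3/4
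$$
*on every problem in $\mathcal M$. Then $K\ge H_*\sqrt d/(6q)-2$.*

If the guarantee holds for all $n$, with $M$ and $C$ polynomial in $d$, $H_*$ and $\log n$, then $K=\Omega\big(H_*\sqrt d/\log(2dH_*)\big)$. The proofs are in Appendix B.

**Remark (Huber errors).** Theorem 6 extends to the mean Huber value error with any threshold $\tau$, with half the stated bound, if rewards of magnitude $2\tau/\xi_{\min}$ are allowed. The argument is given at the end of Appendix B.3.

### 5.2 The Hard Problems

Let $p=\gamma$ in the transition model and $p=0$ in the trajectory model, so that $H_*=1/(1-p)$. A state is a pair $(z,o)$, with $z\in\{-1,1\}^d$ and $o\in\{\text{new},\text{old}\}$. Its feature vector is $z/\sqrt d$. With probability $p$, the chain moves to $(z,\text{old})$. Otherwise it moves to $(z',\text{new})$, with $z'$ uniform. When $p=0$, the old states are omitted. Under $\xi$, the coordinates $z$ and $o$ are independent, $z$ is uniform, and $o=\text{new}$ has probability $1/H_*$.

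Let $f$ be a linear function of $z$, and let $g$ be an odd function of $z$. In the problem $\mathcal P(f,g)$, the reward takes values in $\{-1,1\}$, is conditionally independent of the next state, and has mean
$$
r(z,o)=f(z)-H_*\,g(z)\,\mathbf 1\{o=\text{new}\}.
$$
The family $\mathcal M$ consists of all such problems with $\max|r|\le1$.

**Lemma 8 (Values and observations).** *In $\mathcal P(f,g)$,*
$$
\mathcal E^*\le\|g\|_1,\qquad\|v_\pi\|_1\ge\tfrac12H_*\|f\|_1-\|g\|_1 .
$$
*In both data models, the rewards are conditionally independent given all observed features, and a reward received at $z$ has conditional mean $f(z)-g(z)$.*

The data therefore depend only on $f-g$. The next lemma provides a large $f$ and a small $g$ whose difference is nearly invisible to any fixed test. For $u\in\{-1,1\}^d$, let $f_u(z)=u^\top z$.

**Lemma 9 (Concealing a linear function).** *For every integer $q\ge1$, there are odd functions $g_u$ such that*
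$$
\|f_u\|_1\ge\sqrt{d/2},\qquad\|g_u\|_1\le2q,\qquad\max_z\big(|f_u(z)|+|g_u(z)|\big)\le3q2^d .
$$
*Moreover, for uniform $u$ and every function $e$ of $z$,*
$$
\mathbb E_u\langle e,f_u-g_u\rangle^2\le q^24^{-q}\|e\|_2^2. \tag{7}
$$

## 6. The Roles of Noise and Memory

### 6.1 Noise, Multistep Returns and Stored Data

In TDRC($\lambda$)-Huber, the secondary weights tend to zero. The clipping therefore has no effect on the limit. In TDDC, the noise spreads the secondary weights until the clipping is active, and their distribution adapts to the geometry of $\|\Phi\theta\|_1$. The regularizer only ensures that they mix at a controlled rate.

The two parts of the factor $H\sqrt d$ have different causes. Multistep returns remove $H$, by Corollary 2, but they do not remove $\sqrt d$, by the lower bounds in the trajectory model.

Stored data remove $\sqrt d$. Following the minimum-distance idea of Yatracos (1985), let $\tilde\theta$ minimize
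$$
\max_{u\in\mathbb R^d}\ \langle\operatorname{sign}(\Phi u),\,r+Qv_\theta-v_\theta\rangle .
$$
For any $\theta$, the difference $f=v_{\tilde\theta}-v_\theta$ satisfies
$$
\|f\|_1/H\le\langle\operatorname{sign}f,(I-Q)f\rangle\le2\mathcal B(\theta).
$$
Hence $\tilde\theta$ has factor $1+4H$. The tests are signs of linear functions, so standard VC bounds allow this objective to be estimated from a stored sample of polynomial size.

### 6.2 A Four-State Example

Let the states be drawn independently from four possibilities. Two rare states have total probability $\varrho\le1/4$, feature $\pm1$ and reward $\pm1$, with matching signs. Two common states have feature $\pm\sqrt\varrho$ and reward zero. Both signs are equally likely. Features and rewards have mean zero, so $v_\pi=r$ for every $\gamma$, and
$$
\mathcal E(\theta)=\varrho|1-\theta|+(1-\varrho)\sqrt\varrho\,|\theta|,\qquad\mathcal E^*=\varrho .
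$$

For every constant $\lambda$, every regularization parameter and every clipping threshold, the fixed point of TDRC($\lambda$)-Huber identified by Jin et al. (2026) is the least-squares solution $1/(2-\varrho)$. Its factor grows like $1/(2\sqrt\varrho)$.

For TDDC with $d=1$, the weight $h_t$ is a multiple of $\operatorname{sign}\phi_t$ chosen before $S_t$ is observed. The limit therefore solves $\langle\operatorname{sign}\phi,r-v_\theta\rangle=0$, which gives $\theta_\infty=\varrho/(\varrho+(1-\varrho)\sqrt\varrho)$. Its factor is $2(1-\theta_\infty)<2$.

*Table 1: The ratio $\mathcal E/\mathcal E^*$ at the fixed point of each algorithm.*

| $\varrho$ | TDRC($\lambda$)-Huber | TDDC |
|---|---|---|
| $10^{-2}$ | 5.47 | 1.817 |
| $10^{-4}$ | 50.50 | 1.980 |
| $10^{-6}$ | 500.50 | 1.998 |

## 7. Conclusions

We showed that the optimal robustness factor of online policy evaluation is $H\sqrt d$, up to a logarithm. TDDC attains it with the memory and per-step cost of a gradient TD method. No convergent recursion of the form (6) with polynomially many weights does substantially better, and neither does any polynomial-memory algorithm with an $n^{-1/2}$ rate and a polynomial rate constant.

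The results have several limitations. The round length in (4) is a polynomial of high degree, so Theorem 1 does not show that TDDC is fast in practice. The upper bound concerns absolute errors, and it transfers to Huber errors only with an additive term that depends on the threshold. Theorem 7 uses streams that are exponentially long in $d$. Natural next steps are a single-loop version of TDDC with backward-view traces, and a memory lower bound for streams of polynomial length.

## Appendix A. Proofs for TDDC

### A.1 Proof of Lemma 3

The potential $U$ is smooth and strongly convex, and its gradient in the first column is $\nabla_1U(X)=a(X)+\beta x$. Integration by parts gives $\mathbb E[x^*\nabla_1U(X^*)^\top]=I$. This proves (i).

For (ii), write $y_s=X^{*\top}\phi(s)\in\mathbb R^4$. Integration by parts in all $4d$ coordinates gives
$$
\mathbb E\Big[\sum_s\xi_s\frac{|y_s|^2}{\ell(y_s)}+\beta|X^*|^2\Big]=4d. \tag{8}
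$$
Since $\ell(y)-|y|^2/\ell(y)=1/\ell(y)\le1$, it follows that
$$
\sum_s\xi_s\,\mathbb E\,\ell(y_s)\le4d+1. \tag{9}
$$

We use the inequality of Brascamp and Lieb (1976). If a random vector $x$ has density proportional to $e^{-U}$ with $\nabla^2U\succ0$, then $\operatorname{Var}(y^\top x)\le\mathbb E[y^\top(\nabla^2U(x))^{-1}y]$ for every $y$. Apply it to $x^*$ conditionally on the other three columns. The conditional mean is zero because $U$ is even in the first column. The Hessian in that column is
$$
D=\sum_s\xi_s\omega_s\phi(s)\phi(s)^\top+\beta I,\qquad\omega_s=\frac{1+|y_s|^2-y_{s,1}^2}{\ell(y_s)^3}.
$$
For $y\in\mathcal Z$ and any $\theta$, the Cauchy–Schwarz inequality gives
$$
(y^\top\theta)^2\le\|\Phi\theta\|_1^2\le\Big(\sum_s\frac{\xi_s}{\omega_s}\Big)\theta^\top D\theta .
$$
Thus $y^\top D^{-1}y\le\sum_s\xi_s/\omega_s$, and therefore
$$
\mathbb E(y^\top x^*)^2\le\sum_s\xi_s\,\mathbb E[1/\omega_s]. \tag{10}
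$$

If $\phi(s)=0$, then $1/\omega_s=\ell(y_s)=1$. Otherwise, put $t_s=y_{s,1}/|y_s|$, so that
$$
\frac1{\omega_s}=\ell(y_s)\,\frac{1+|y_s|^2}{1+|y_s|^2(1-t_s^2)}\le\frac{\ell(y_s)}{1-t_s^2}.
$$
The distribution $\mu$ is invariant under $X\mapsto XO$ for every orthogonal $4\times4$ matrix $O$. Hence $y_s$ is spherically symmetric. The variable $t_s$ is then independent of $|y_s|$ and has density $\frac2\pi\sqrt{1-t^2}$ on $[-1,1]$. It follows that $\mathbb E[1/(1-t_s^2)]=2$. (This expectation is infinite with fewer than four columns.) By (9) and (10),
$$
\mathbb E(y^\top x^*)^2\le2(4d+1)\le10d.\qquad\blacksquare
$$

### A.2 Proof of Lemma 4

We use a synchronous coupling, as in Dalalyan and Karagulyan (2019). Note that $\beta I\preceq\nabla^2U\preceq2I$.

Let $Y$ be a stationary solution of $dY=-\nabla U(Y)\,ds+\sqrt2\,d\mathsf B$, independent of the observations, where $\mathsf B$ is a Brownian motion. Each $Y_s$ has distribution $\mu$. In (1), take $\sqrt\eta\,W_t=\mathsf B_{(t+1)\eta}-\mathsf B_{t\eta}$. Then $\Delta_t=X_t-Y_{t\eta}$ satisfies
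$$
\Delta_{t+1}=\Delta_t-\eta\left[\nabla U(X_t)-\nabla U(Y_{t\eta})\right]+E_t-\eta N_t,
$$
where
$$
E_t=\int_0^\eta\left[\nabla U(Y_{t\eta+s})-\nabla U(Y_{t\eta})\right]ds
$$
and $N_t$ is the sampling error of the gradient. Given $X_t$ and the whole path of $Y$, the error $N_t$ has mean zero and second moment at most one.

Integration by parts gives $\mathbb E|\nabla U(Y_s)|^2=\mathbb E\operatorname{tr}\nabla^2U(Y_s)\le8d$. For $s\le\eta\le1$, we obtain
$$
(\mathbb E|Y_s-Y_0|^2)^{1/2}\le s\sqrt{8d}+\sqrt{8ds}\le2\sqrt{8d\eta}.
$$
Hence $\mathbb E|E_t|^2\le128d\eta^3$.

Because $\eta\le1/2$, the map $X\mapsto X-\eta\nabla U(X)$ is $(1-\eta\beta)$-Lipschitz. Convexity of the square now gives
$$
\mathbb E|\Delta_{t+1}|^2\le(1-\eta\beta)\mathbb E|\Delta_t|^2+\frac{\mathbb E|E_t|^2}{\eta\beta}+\eta^2\le(1-\eta\beta)\mathbb E|\Delta_t|^2+\frac{129d\eta^2}\beta .
$$
By (8), $\mathbb E|\Delta_0|^2\le4d/\beta$. Therefore
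$$
\mathbb E|\Delta_T|^2\le e^{-\eta\beta T}\frac{4d}\beta+\frac{129d\eta}{\beta^2},
$$
and each term is at most $\epsilon_0^2/2$ by (4). $\blacksquare$

### A.3 Proof of Lemma 5

Condition on $X$ and $w_t$, and put $f=\Phi w_t$. By $|c_1|\le1$ and Assumption 1,
$$
\mathbb E[w_t^\top(w_{t+1}-w_t)\mid X,w_t]\le\|f\|_1-H\langle\operatorname{sign}f,(I-Q)f\rangle\le\|f\|_1-H(\|f\|_1-\|Qf\|_1)\le0 .
$$
Also, $\mathbb E[|w_{t+1}-w_t|^2\mid X,w_t]\le(1+H\sigma)^2\le4H^2\sigma^2$. Expanding $|w_{t+1}|^2$ and summing over $t$ proves the lemma. $\blacksquare$

### A.4 Proofs of the Main Convergence Results

**Proof of Theorem 1.** The update (3) can be written as $\theta_{k+1}=\theta_k+\alpha_k(b_k-A_k\theta_k)$, where
$$
A_k=\frac1T\sum_{t<T}h_t\,x\psi_t^\top,\qquad b_k=\frac1T\sum_{t<T}h_tG_t\,x .
$$
The pairs $(A_k,b_k)$ are i.i.d. Let $A$ and $b$ be their means.

*Step 1: moments.* Lemmas 3 and 4 give
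$$
(\mathbb E(y^\top x)^2)^{1/2}\le\sqrt{10d}+\epsilon_0\le3.2\sqrt d\qquad\text{for all }y\in\mathcal Z. \tag{11}
$$
If $|y|=1$, then $y/\kappa\in\mathcal Z$. Hence $y^\top x$ has root mean square at most $3.2\kappa\sqrt d$, and $y^\top x^*$ has root mean square at most $\kappa\sqrt{10d}$. In particular, $\mathbb E|x|^2\le(3.2\kappa d)^2$. The observations of the correction step are independent of $x$, and $|h_t|\le H$. It follows that $\mathbb E\|A_k\|_{\rm op}^2\le V^2$ and $\mathbb E|b_k|^2\le V^2$.

*Step 2: the mean matrix.* Summing (2) over $t$ gives $A=\mathbb E[x\,a(X)^\top]-\mathbb E[xw_T^\top]/T$. By Lemma 3(i),
$$
A-I=-\beta\,\mathbb E[x^*x^{*\top}]+\mathbb E\big[x\,a(X)^\top-x^*a(X^*)^\top\big]-\frac1T\mathbb E[xw_T^\top].
$$
The first term has operator norm at most $10d\kappa^2\beta=1/(16\kappa)$. The map $a$ is $1$-Lipschitz and bounded by one. Under the coupling of Lemma 4, the second term therefore has norm at most $\epsilon_0(1+\kappa\sqrt{10d})\le1/(16\kappa)$. By Lemma 5, the third has norm at most $6.4\kappa H\sigma\sqrt{d/T}\le1/(8\kappa)$. Thus
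$$
\|A-I\|_{\rm op}\le\frac1{4\kappa}. \tag{12}
$$
Define $\theta_\infty=A^{-1}b$. Then $|\theta_\infty|\le4V/3$.

*Step 3: robustness.* Let
$$
\bar h_X(s)=\frac HT\sum_{t<T}\mathbb E\big[\operatorname{sign}(\phi(s)^\top w_t)\mid X\big],
$$
so that $|\bar h_X|\le H$. Observation $t$ of the correction step is independent of $(X,w_t)$. Assumption 1(iii) therefore gives, for every $\theta$,
$$
b-A\theta=\mathbb E\big[\langle\bar h_X,r+Qv_\theta-v_\theta\rangle\,x\big].
$$
The inner product has magnitude at most $H\mathcal B(\theta)$. By (11),
$$
\|\Phi(b-A\theta)\|_1=\max_{y\in\mathcal Z}y^\top(b-A\theta)\le3.2H\sqrt d\;\mathcal B(\theta).
$$
Put $\Delta=\theta_\infty-\theta$, so that $\Delta=(b-A\theta)+(I-A)\Delta$. By (12) and Assumption 1(i),
$$
\|\Phi(I-A)\Delta\|_1\le\frac{|\Delta|}{4\kappa}\le\frac14\|\Phi\Delta\|_1 .
$$
Hence $\|\Phi\Delta\|_1\le\frac43\cdot3.2H\sqrt d\,\mathcal B(\theta)$, which proves (5).

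Using $\mathcal B\le2\mathcal E$, we obtain $\mathcal E(\theta_\infty)\le(1+9H\sqrt d)\mathcal E(\theta)$. Using $\|(I-Q)\Phi\Delta\|_1\le2\|\Phi\Delta\|_1$, we obtain $\mathcal B(\theta_\infty)\le(1+9H\sqrt d)\mathcal B(\theta)$. Minimizing over $\theta$ gives both stated factors.

*Step 4: convergence.* Let $\Delta_k=\theta_k-\theta_\infty$. The vector $b_k-A_k\theta_\infty$ has mean zero and second moment at most $9V^4$. By (12), $\Delta_k^\top A\Delta_k\ge\frac34|\Delta_k|^2$. Since $\alpha_k\le1/(4V^2)$,
$$
\begin{aligned}
\mathbb E[|\Delta_{k+1}|^2\mid\theta_0,\dots,\theta_k]&\le\big(1-\tfrac32\alpha_k+2V^2\alpha_k^2\big)|\Delta_k|^2+18V^4\alpha_k^2\\
&\le(1-\alpha_k)|\Delta_k|^2+18V^4\alpha_k^2 .
\end{aligned}\tag{13}
$$
Thus $|\Delta_k|^2+18V^4\sum_{j\ge k}\alpha_j^2$ is a nonnegative supermartingale, and $|\Delta_k|^2$ converges almost surely. Induction in (13) gives
$$
\mathbb E|\Delta_k|^2\le\frac{72V^4}{k+8V^2},
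$$
so the limit is zero. After $n$ observations, $k=\lfloor n/(2T)\rfloor$ and $k+8V^2\ge n/(2T)$. The rate follows from $\|\Phi\Delta_k\|_1\le|\Delta_k|$. $\blacksquare$

**Proof of Corollary 2.** Stationary $m$-step observations have finite second moments, because the ratios $\rho_t$ are bounded. Independent copies of them satisfy Assumption 1 with $H=2$.

The behavior chain mixes geometrically. Given the past, the law of the $t$-th observation is therefore within $c_0\zeta^{\log^2(t+2)}$ of the stationary law in total variation, for some $c_0<\infty$ and $\zeta<1$. These distances are summable. Successive maximal couplings and the Borel–Cantelli lemma give an i.i.d. stationary sequence that almost surely agrees with the actual observations from some round $k_1$ onward.

Theorem 1 applies to the i.i.d. sequence. Use the same Gaussian noise in both runs. After round $k_1$, the difference between the two runs follows the homogeneous recursion $\Delta_{k+1}=(I-\alpha_kA_k)\Delta_k$. For each fixed starting round and each initial basis vector, this recursion tends to zero almost surely, by (13) without its last term. By countability and linearity, it does so simultaneously for all starting rounds and all initial vectors. The two runs thus have the same limit. $\blacksquare$

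## Appendix B. Proofs of the Lower Bounds

### B.1 Proof of Lemma 8

Both $f$ and $g$ have mean zero. Hence $Pf=pf$ and $P(g\mathbf 1\{o=\text{new}\})=0$, which gives
$$
v_\pi=\frac f{1-\gamma p}-H_*\,g\,\mathbf 1\{o=\text{new}\}.
$$
The first term is representable, and the second has norm $\|g\|_1$. In both models, $1/(1-\gamma p)\ge H_*/2$. This proves the two inequalities.

In the transition model, observations are independent, and the current flag $o$ is independent of the current and next feature vectors. Averaging over $o$ gives the conditional mean $f-g$. In the trajectory model, every state is new and $r=f-g$. $\blacksquare$

### B.2 Proof of Lemma 9

The sharp Khintchine inequality states that $\mathbb E|\theta^\top z|\ge|\theta|/\sqrt2$ for uniform $z$ (Szarek, 1976). It gives the bound on $f_u$, and also the value $\kappa=\sqrt{2d}$.

By Bernstein's inequality, every polynomial $\mathsf p$ of degree at most $q$ satisfies $|\mathsf p'(0)|\le2q\max_{|t|\le1/2}|\mathsf p(t)|$. The Hahn–Banach and Riesz representation theorems then give a signed measure $\nu$ on $[-\frac12,\frac12]$, of total variation at most $2q$, such that $\int\mathsf p\,d\nu=\mathsf p'(0)$ for all these polynomials. Replacing $\nu$ by its odd part preserves both properties.

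Let $\nu_j=\int t^j\,d\nu$. Then $\nu_1=1$, all other moments of order at most $q$ vanish, and all even moments vanish. Also $|\nu_j|\le q2^{-q}$ for $j>q$.

For $I\subseteq\{1,\dots,d\}$, let $\chi_I(z)=\prod_{i\in I}z_i$. Define
$$
g_u(z)=\int\prod_{i=1}^d(1+tu_iz_i)\,d\nu(t)=\sum_I\nu_{|I|}\chi_I(u)\chi_I(z).
$$
This function is odd. Each product is nonnegative, has mean one and is at most $2^d$. This gives the bounds on $\|g_u\|_1$ and on the maximum.

Finally, $f_u-g_u=-\sum_{|I|>q}\nu_{|I|}\chi_I(u)\chi_I$. The functions $\chi_I$ are orthonormal, so
$$
\mathbb E_u\langle e,f_u-g_u\rangle^2=\sum_{|I|>q}\nu_{|I|}^2\langle e,\chi_I\rangle^2\le q^24^{-q}\|e\|_2^2.\qquad\blacksquare
$$

### B.3 Proof of Theorem 6

Let $\vartheta^0$ be an equilibrium for $\mathcal P(0,0)$, and let $\hat v$ be its value estimate. Let $z_j$ be the point at which $R_{k,j}$ is received. By Lemma 8, replacing $\mathcal P(0,0)$ by $\mathcal P(f,g)$ changes $\bar F(\vartheta^0)$ by
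$$
\frac12\sum_{j=1}^J\mathbb E\Big[(f-g)(z_j)\,\big(F_j(\vartheta^0,Z_k,1)-F_j(\vartheta^0,Z_k,-1)\big)\Big].
$$
Each of the $N$ coordinates of this vector is a linear functional of the odd function $f-g$. Hence there is a space $\mathcal W$ of odd functions, of dimension at most $N$, such that $\vartheta^0$ remains an equilibrium whenever $f-g\perp\mathcal W$.

Take $q=\lceil\log_4(N+1)\rceil$, and let $\Pi_{\mathcal W}$ be the orthogonal projection onto $\mathcal W$. Summing (7) over an orthonormal basis of $\mathcal W$ gives
$$
\mathbb E_u\|\Pi_{\mathcal W}(f_u-g_u)\|_2^2\le Nq^24^{-q}\le q^2 .
$$
Choose $u$ for which this norm is at most $q$, and put $g=g_u+\Pi_{\mathcal W}(f_u-g_u)$. Then $g$ is odd, $\|g\|_1\le3q$, and $f_u-g\perp\mathcal W$.

For small $\epsilon>0$, the problems $\mathcal P(\epsilon f_u,\epsilon g)$ and $\mathcal P(-\epsilon f_u,-\epsilon g)$ belong to $\mathcal M$, and both have the equilibrium $\vartheta^0$. Their value functions are $v$ and $-v$ for some $v$. By convexity, $\hat v$ has error at least $\|v\|_1$ in one of them. Lemmas 8 and 9 give
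$$
\epsilon\big(H_*\sqrt{d/8}-3q\big)\le\|v\|_1\le3q\epsilon K .
$$
The theorem follows because $3\sqrt8<9$. $\blacksquare$

For the remark on Huber errors, let the rewards be $\pm2\tau/\xi_{\min}$, and choose $\epsilon$ so that $\max|r|=2\tau/\xi_{\min}$. Then $\|v\|_1\ge\|r\|_1/2\ge\tau$. The Huber loss of an error $e$ is convex and lies between $\tau|e|-\tau^2/2$ and $\tau|e|$. In one of the two problems, the mean Huber error of $\hat v$ is therefore at least $\tau\|v\|_1/2$, while the optimal error is at most $3q\epsilon\tau$.

### B.4 Proof of Theorem 7

Put $\epsilon=C/\sqrt n$, $L=M2^d$ and $B=3q2^d$. The condition $n\ge n_0$ implies
$$
n\ge L,\qquad\epsilon H_*B\le1,\qquad L\epsilon B\le\tfrac12,\qquad8L^3C^4B^4/n\le\tfrac18. \tag{14}
$$
In particular, $\mathcal P(\epsilon f_u,\epsilon g_u)\in\mathcal M$. Write $\mathbb P_u$ for probabilities in this problem and $\mathbb P_0$ for those in $\mathcal P(0,0)$. Divide the stream into at most $2n/L$ blocks of length $L$, padding the last block with observations that are ignored.

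*Step 1: the likelihood ratio of a block.* Let $\bar r_u=f_u-g_u$. For a function $e$ of $z$, let $\Sigma(e)=\sum_{i=1}^LR_ie(z_i)$, where the sum runs over the block. By Lemma 8, the likelihood ratio of the block is
$$
\Lambda_u=\prod_{i=1}^L\big(1+\epsilon R_i\bar r_u(z_i)\big).
$$
By (14),
$$
\Lambda_u\ge\tfrac12,\qquad|\Lambda_u-1-\epsilon\Sigma(\bar r_u)|\le(L\epsilon B)^2. \tag{15}
$$

*Step 2: what the memory retains.* Fix the memory state at the start of the block. Let $Y$ be the memory state at its end, and let $p_y=\mathbb P_0(Y=y)$. For $p_y>0$, the map $e\mapsto\mathbb E_0[\Sigma(e)\mid Y=y]$ is linear. Write it as $e\mapsto\langle e,\mathsf m_y\rangle$.

Suppose that $\|e\|_2=1$, and let $s=2^{-d/2}=\sqrt{M/L}$. Then $|se(z)|\le1$ for all $z$. Under $\mathbb P_0$, the rewards are independent fair signs. Since $\cosh t\le1+t^2$ on $[-1,1]$,
$$
\mathbb E_0\,e^{s\Sigma(e)}=\big(\mathbb E\cosh(se(z))\big)^L\le e^{Ls^2}=e^M .
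$$
Conditional Jensen's inequality gives $s\langle e,\mathsf m_y\rangle\le M+\log(1/p_y)$. Maximizing over $e$, we obtain
$$
\|\mathsf m_y\|_2\le\sqrt{L/M}\,\big(M+\log(1/p_y)\big).
$$
There are at most $2^M$ memory states, so $\mathbb P_0(\log(1/p_Y)>M+t)\le e^{-t}$ for $t\ge0$. It follows that
$$
\mathbb E_0\|\mathsf m_Y\|_2^2\le\frac LM(2M+\sqrt2)^2\le12LM. \tag{16}
$$

*Step 3: divergence.* We have $\mathbb P_u(Y=y)=p_y\,\mathbb E_0[\Lambda_u\mid Y=y]$. Bounding the Kullback–Leibler divergence by the $\chi^2$ divergence and using (15),
$$
\operatorname{KL}(\mathbb P_0^Y\,\|\,\mathbb P_u^Y)\le2\,\mathbb E_0\big(\mathbb E_0[\Lambda_u\mid Y]-1\big)^2\le4\epsilon^2\,\mathbb E_0\langle\bar r_u,\mathsf m_Y\rangle^2+4(L\epsilon B)^4 .
$$
By (7) and (16), the average of the right-hand side over $u$ is at most
$$
48\epsilon^2q^24^{-q}LM+4(L\epsilon B)^4 .
$$

Now apply the chain rule to the sequence of memory states at the ends of the blocks. Each conditional divergence is averaged under $\mathbb P_0$, which does not depend on $u$. The average over $u$ of the total divergence is therefore at most
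$$
96C^2Mq^24^{-q}+8L^3C^4B^4/n\le\tfrac14 .
$$
Here we used (14), the inequality $2^q\ge768C^2M$, and $q^2\le2^q$, which holds because $q\ge10$. By Pinsker's inequality, there is a $u$ for which the laws of $\hat v$ under $\mathbb P_0$ and $\mathbb P_u$ are at total variation distance at most $1/\sqrt8<1/2$.

*Step 4: conclusion.* In $\mathcal P(0,0)$, both $v_\pi$ and $\mathcal E^*$ vanish. Hence the event $\|\hat v\|_1\le\epsilon$ has $\mathbb P_0$-probability at least $3/4$, and so it has $\mathbb P_u$-probability greater than $1/4$. It must intersect the event on which the guarantee holds in $\mathcal P(\epsilon f_u,\epsilon g_u)$. The triangle inequality and Lemmas 8 and 9 give
$$
\epsilon\big(H_*\sqrt{d/8}-2q\big)\le\|v_\pi\|_1\le2q\epsilon K+2\epsilon .
$$
Since $2\sqrt8<6$, we conclude that $K\ge H_*\sqrt d/(6q)-2$. $\blacksquare$
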